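# Chromatic Learning Down to the Chromatic Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Chromatic Learning compresses sparse data by coloring the co-occurrence graph of its features and merging each color class into one categorical variable. Its fidelity guarantee, due to Feinberg and Bailis, requires more colors than twice the maximum degree of this graph. We remove that requirement. With $n$ examples and edge set $E$, their uniformly random proper $m$-coloring drops on average $O\big(\mathbb E|E|\log m/(nm)\big)$ features from an unseen example whenever the data distribution admits a lossless $m$-coloring. This rate has no further dependence on degrees, dimension, or example size. A matching lower bound shows that the better of this rate and the hashing rate is minimax optimal, logarithm included. For arbitrary distributions, a variant competes with the best $m$-coloring at the same rate. Where the original guarantee applies, we also reduce its dependence on the edge threshold $k$ from $k$ to $k^{1/4}$.

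## 1 Introduction

Sparse datasets can have tens of millions of features while each example activates only a handful. Features that never occur together can then share a column. Chromatic Learning (CL) [1] finds such columns by coloring the graph whose edges join co-occurring features. On the `kdd12` benchmark, greedy coloring packs about 50M features into 22 colors.

The theory of CL asks for many more colors. Let $G^{(k)}$ contain the pairs seen at least $k$ times among $n$ examples of size at most $\eta$, and let $\Delta^{(k)}$ be its maximum degree. Draw a uniform proper $m$-coloring, and let $\chi$ keep one active feature of each color. Theorem 1 of [1] states that if $m>2\Delta^{(k)}$, then with probability $1-\delta$ every $L$-Hamming-Lipschitz $f$ satisfies

$$
\mathbb E\|f-f\circ\chi\|_{L^1(\mu)}\le \frac{L}{m-2\Delta^{(k)}}\left(\frac{N^{(k)}}n+\frac{k\eta^2\log\delta^{-1}}{\sqrt n}\right).\tag{1}
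$$

Here $\mu$ is the data distribution and $N^{(k)}$ is a Good-Turing count. Feinberg and Bailis report that high degrees make this condition impractical. Their remedy spends a private color on every high-degree feature.

In this work, we show that no degree condition is needed. Our Theorem 1 strengthens (1) and extends it to every $m$. High-degree features share the common palette, and each adds only a logarithmic multiple of $1/n$ to the bound, beyond any collisions in the training set. For $k=1$, with $E$ the observed edge set, the same argument gives

$$
\mathbb E\|f-f\circ\chi\|_{L^1(\mu)}=O\!\left(L\,\frac{\mathbb E|E|\,\log m}{nm}\right)\tag{2}
$$

whenever some $m$-coloring is lossless for $\mu$ (Theorem 2). In the worst case, no algorithm improves on the better of (2) and hashing by more than an absolute constant (Theorem 3).

The main difficulty is that one example can contain up to $\eta-1$ collisions, so a union bound over colorings loses a factor of $\eta$. We avoid this loss by revealing each color class on random subsets of every density. The information that independent subsets share about the class telescopes across densities.

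## 2 Related Work

Our results draw on random colorings, missing mass estimation, and information-theoretic generalization bounds. We take these in turn.

### 2.1 Hashing, Bundling, and Random Colorings

The hashing trick [2] assigns columns independently of the data. Exclusive feature bundling [3] assigns them by graph coloring, and [1] gives the only out-of-sample guarantee for this approach that we know.

Coloring vertices one at a time, each uniformly among its available colors, gives small collision probabilities. Ashvinkumar and Kenney [4, Prop. 17] record this construction and note that degeneracy can replace maximum degree. Inserted into the argument of [1], it handles palettes larger than the degeneracy. We use this known step for low-degree features. Our main contribution concerns the part of the graph that it cannot reach.

### 2.2 Good-Turing Estimation

When each observation is a single symbol, McAllester and Schapire [5] bound the Good-Turing error for the mass of symbols seen $k$ times. Drukh and Mansour [6] improve the bound to $\tilde O(k^{1/4}/\sqrt n+k/n)$. Ayed et al. [7] treat sets of independent features. Edges within one example are dependent, so we prove a decoupling inequality in the style of Finner's inequality [8] and read-$k$ tail bounds [9], using the entropy duality of [10].

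### 2.3 Information-Theoretic Generalization

We use the ghost sample framework of Steinke and Zakynthinou [11], offset terms as in [12], and a variant of Maurey's convex concentration inequality [13]. Telescoping entropy over randomly revealed coordinates is the idea behind the pinning lemma [14, 15], and multiscale information bounds appear in [16]. To our knowledge, the inequality we obtain from these ideas (Lemma 3) is new.

## 3 Chromatic Learning with Few Colors

We split the features into a high-degree set $W$ and the remainder. Randomness in the coloring protects the remainder, while the training data certify the coloring on $W$.

### 3.1 Chromatic Representation

Identify a binary vector with its set of active indices. Let $T,T_1,\dots,T_n$ be independent draws from a distribution $\mu$ on subsets of $[D]$ of size at most $\eta$, where $\eta\ge2$. Put $B=\binom\eta2$. For a pair $e$ of features, let $p_e=\Pr(e\subset T)$ and $\#(e)=|\{i:e\subset T_i\}|$.

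The graph $G^{(k)}$ on $[D]$ has the edges with $\#(e)\ge k$. We write $E$ for the edge set of $G^{(1)}$ and $V_0$ for its non-isolated vertices. The *latent graph* has the edges with $p_e>0$. The expected new edge count and its Good-Turing statistic are

$$
M^{(k)}=\sum_e p_e\mathbf 1\{\#(e)<k\},\qquad N^{(k)}=\sum_e\#(e)\mathbf 1\{\#(e)\le k\}.
$$

For a coloring $c:[D]\to[m]$, the map $\chi$ keeps the smallest active index of each color. It drops $\mathrm{CC}(c,T)=|T|-|c(T)|$ features. With $R(c)=\mathbb E_T\,\mathrm{CC}(c,T)$, every $L$-Hamming-Lipschitz $f$ satisfies

$$
\|f-f\circ\chi\|_{L^1(\mu)}\le L\,R(c),\tag{3}
$$

with equality for $f(T)=L|T|$. The population and training collisions inside a set $W$ are

$$
R_W(c)=\mathbb E_T\,\mathrm{CC}(c,T\cap W),\qquad \hat R_W(c)=\frac1n\sum_i\mathrm{CC}(c,T_i\cap W).
$$

### 3.2 Scalable Coloring

Fix an integer $0\le d<m$. We analyze two samplers.

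- **Uniform.** As in [1], draw a uniform proper $m$-coloring of $G^{(k)}$, assuming one exists. Here $W$ is the set of vertices of degree greater than $d$. It appears only in the analysis.
- **Peeling.** Repeatedly delete a vertex of $G^{(k)}$ whose current degree is at most $d$, and let $W$ be what remains. Color $W$ from $[m]$ by any rule, which may use the data and need not be proper. Then restore the deleted vertices in reverse order, giving each a uniform color among those absent from its colored neighbors.

For $d\le m/2$, rejection sampling makes peeling run in expected linear time once $W$ is colored. In particular, one may keep an existing greedy coloring on $W$ and redraw the other vertices, without adding colors.

## 4 Evaluation

Our evaluation is analytical. The table compares bounds on the mean number of dropped features. Bounds involving $M^{(k)}$ or $N^{(k)}$ hold the sample fixed, and those involving $\delta$ hold with probability $1-\delta$. Formal statements are in Appendices A and D.

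| Result | Palette | Bound |
|---|---|---|
| Hashing | any $m$ | $B/m$ |
| [1] | $m>2\Delta^{(k)}$ | $\frac1{m-2\Delta^{(k)}}\Big(\frac{N^{(k)}}n+\frac{k\eta^2\log\delta^{-1}}{\sqrt n}\Big)$ |
| [4] inserted into [1] | $m>d=$ degeneracy | $M^{(k)}/(m-d)$ |
| Theorem 1, $W=\emptyset$ | $m>d=$ degeneracy | $\frac1{m-d}\Big(\frac{N^{(k)}}n+\eta^2k^{1/4}\sqrt{\frac{3\log\delta^{-1}}n}\Big)$ |
| Theorem 2 | $m\ge$ latent chromatic number | $O\Big(\frac{\mathbb E\lvert E\rvert\log m}{nm}\Big)$ |
| Theorem 2 | any $m\ge2$ | $(1+\epsilon)\min_cR(c)+O_\epsilon\Big(\frac{\mathbb E\lvert E\rvert\log m}{nm}\Big)$ |

For a concrete separation, take $\eta$ independent uniform categorical fields with $t$ values each, and use $m=\eta$ colors. A graph of degeneracy below $m$ contains at most $\eta^2t$ latent edges, each of probability $t^{-2}$. So at every threshold $k$ where the earlier analyses apply, $M^{(k)}\ge B-\eta^2/t$. For large $t$ they give essentially the hashing bound, however large $n$ is. Theorem 2 gives $O(\eta t^2\log\eta/n)$, which tends to zero with $n$.

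## 5 Discussion

The logarithm in (2) is a real cost of using few colors. When $m$ is at least twice the degeneracy, the leading error term is of order $N^{(1)}/(nm)\le|E|/(nm)$. Theorem 3 shows that no algorithm keeps this order at the chromatic number.

Our guarantees are statistical. Finding an optimal coloring, or minimizing $\hat R_W$, is NP-hard in general. Peeling attains (2) efficiently for any palette on which a proper coloring of $W$ is available. We have not optimized the constants in the high-degree term, and we make no numerical claim about the benchmarks of [1].

## 6 Conclusion

Chromatic Learning generalizes as soon as the palette admits a lossless coloring, and together with hashing it attains the minimax rate. With smaller palettes, it competes with the best coloring. The best approximation achievable in polynomial time in that regime is left open.

## Broader Impact

Smaller palettes lower the memory needed to learn from sparse data. Our bounds control average error, so they do not exclude larger errors on rare subpopulations.

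## Appendix A: Reduced Co-occurrence Graphs

Logarithms are natural, $H$ is entropy, and $I$ is mutual information. We use the Donsker-Varadhan inequality $\mathbb E_Q\phi\le\mathrm{KL}(Q\|P)+\log\mathbb E_P\mathrm e^\phi$, which is an equality for $Q\propto\mathrm e^\phi P$. In particular, if $\tilde Y$ is a copy of $Y$ independent of $X$, then

$$
\mathbb E\phi(X,Y)\le I(X;Y)+\log\mathbb E\,\mathrm e^{\phi(X,\tilde Y)}.\tag{4}
$$

Set $C_\epsilon=\frac{36}\epsilon\log\frac{72}\epsilon$ and $\nu=|V_0|+\mathbb E|V_0|$. Replacing $\nu$ by its upper bound $2\min\{D,n\eta\}$ makes the bound below depend only on the sample and the sampler.

**Theorem 1.** *Fix $k,m\in\mathbb N$, $\epsilon\in(0,1]$, and $\delta\in(0,1)$. With probability at least $1-2\delta$ over the sample, for every $0\le d<m$, either sampler, and every $L$-Hamming-Lipschitz $f$,*

$$
\mathbb E_c\|f-f\circ\chi\|_{L^1(\mu)}\le\frac L{m-d}\left(\frac{N^{(k)}}n+\eta^2k^{1/4}\sqrt{\frac{3\log\delta^{-1}}n}\right)+L\Gamma .
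$$

*Here $\mathbb E_c$ averages over the coloring only. If $W=\emptyset$ then $\Gamma=0$, and otherwise*

$$
\Gamma=(1+\epsilon)\,\mathbb E_c\hat R_W(c)+\frac{C_\epsilon}n\left(|W|\log\frac{\mathrm em\nu}{|W|}+\eta\log\frac{2|W|}\delta\right).
$$

*The cases with $W=\emptyset$ hold together with probability at least $1-\delta$.*

*Proof.* Add the elements of $T\setminus W$ to $T\cap W$ one at a time. Each raises the collision count by at most one, and only if it repeats a color. Thus $\mathrm{CC}(c,T)-\mathrm{CC}(c,T\cap W)$ is at most the number of monochromatic pairs in $T$ that are not contained in $W$.

Consider a pair not contained in $W$. If it is an edge of $G^{(k)}$, neither sampler makes it monochromatic. Otherwise it is monochromatic with probability at most $1/(m-d)$. For the uniform sampler, condition on all colors except that of an endpoint outside $W$. For peeling, condition on everything before the later endpoint is colored. In both cases that endpoint is uniform over at least $m-d$ colors. Hence

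$$
\mathbb E_cR(c)\le\frac{M^{(k)}}{m-d}+\mathbb E_cR_W(c).\tag{5}
$$

Lemma 2 bounds $M^{(k)}$ with probability $1-\delta$. The last term vanishes if $W=\emptyset$. Otherwise, since $W\subset V_0$, Lemma 5 bounds it by $\Gamma$ on one further event of probability $1-\delta$. Now apply (3). ∎

The uniform sampler with $d=\Delta^{(k)}$ has $W=\emptyset$. This case already improves (1), read with the sample fixed, for every $\delta\le\mathrm e^{-3}$. Peeling has $W=\emptyset$ once $d$ reaches the degeneracy. For $k=1$ and any proper coloring, $\hat R_W(c)=0$.

## Appendix B: New Edge Counts

We first decouple the edges, at a cost that depends only on the size of an example.

**Lemma 1.** *For any real functions $\phi_e$,*

$$
\log\mathbb E\exp\Big(\frac1{3B}\sum_e\phi_e(\#(e))\Big)\le\frac1{3B}\sum_e\log\mathbb E\,\mathrm e^{\phi_e(\#(e))}.
$$

*Proof.* Pairs with $p_e\in\{0,1\}$ contribute equally to both sides, so discard them. Suppose first that $n=1$. Let $Q\ll\mu$ and $q_e=Q(e\subset T)$. Write $u(q,p)=q\log(q/p)-q+p\ge0$. The binary relative entropy satisfies

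$$
\mathrm{kl}(q,p)=\int_p^q\frac{q-t}{t(1-t)}\,dt=u(q,p)+\int_p^q t\,\frac{q-t}{t(1-t)}\,dt\le u(q,p)+(p+q)\,\mathrm{kl}(q,p).
$$

The log-sum inequality gives $u(q_e,p_e)\le\sum_{T\supset e}u(Q(T),\mu(T))$. Each $T$ contains at most $B$ pairs, so $\sum_eu(q_e,p_e)\le B\,\mathrm{KL}(Q\|\mu)$. Also $\mathrm{kl}(q_e,p_e)\le\mathrm{KL}(Q\|\mu)$ by data processing, and $\sum_e(p_e+q_e)\le2B$. Therefore

$$
\sum_e\mathrm{kl}(q_e,p_e)\le3B\,\mathrm{KL}(Q\|\mu).
$$

Choose $Q\propto\exp(\frac1{3B}\sum_e\phi_e)\,\mu$. The left side of the lemma then equals

$$
\frac1{3B}\sum_e\mathbb E_Q\phi_e-\mathrm{KL}(Q\|\mu)\le\frac1{3B}\sum_e\big(\mathbb E_Q\phi_e-\mathrm{kl}(q_e,p_e)\big)\le\frac1{3B}\sum_e\log\mathbb E_\mu\mathrm e^{\phi_e}.
$$

For general $n$, apply this to $T_n$ given the other examples. Then apply induction to the functions $z\mapsto\log\mathbb E\exp\phi_e(z+\mathbf 1\{e\subset T_n\})$. ∎

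**Lemma 2.** *For every fixed $k\ge1$, with probability at least $1-\delta$,*

$$
M^{(k)}\le\frac{N^{(k)}}n+\eta^2k^{1/4}\sqrt{\frac{3\log\delta^{-1}}n}.
$$

*Proof.* Fix a pair, and write $p=p_e$, $Z=\#(e)$, $\lambda=np$, and $b_j=\Pr(Z=j)$. Its contribution to $nM^{(k)}-N^{(k)}$ is at most

$$
Y=(\lambda-Z)\mathbf 1\{Z<k\}-k(1-p)\mathbf 1\{Z=k\}.
$$

Summing $(\lambda-j)b_j=(1-p)\big((j+1)b_{j+1}-jb_j\big)$ over $j<k$ shows that $\mathbb EY=0$.

We claim that $k^2(1-p)^2b_k\le\sqrt k\,\lambda$. If $\lambda\ge k/4$, then $\mathbb EY=0$ bounds the left side by $k\,\mathbb E(\lambda-Z)_+\le k\sqrt\lambda/2\le\sqrt k\,\lambda$. If $\lambda<k/4$, then $b_k\le\lambda^k/k!$ and $k!\ge k^k\mathrm e^{1-k}$ bound it by $k(\mathrm e/4)^{k-1}\lambda$. This is at most $\sqrt k\,\lambda$ because $k\le2^{k-1}$ and $\sqrt2\,\mathrm e<4$.

The function $\psi(x)=\mathrm e^x-1-x$ is nonnegative, and is at most $x^2/2$ for $x\le0$. For $\theta>0$, we have $\mathbb E\mathrm e^{\theta(\lambda-Z)}\le\mathrm e^{\lambda\psi(-\theta)}\le\mathrm e^{\theta^2\lambda/2}$. Hence

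$$
\mathbb E\mathrm e^{\theta Y}=1+\mathbb E\psi(\theta Y)\le\mathbb E\mathrm e^{\theta(\lambda-Z)}+\tfrac12\theta^2\sqrt k\,\lambda\le\mathrm e^{\theta^2\sqrt k\,\lambda}.
$$

Since $\sum_ep_e\le B$, Lemma 1 and Markov's inequality give, with probability $1-\delta$,

$$
nM^{(k)}-N^{(k)}\le\theta\sqrt k\,nB+\frac{3B\log\delta^{-1}}\theta.
$$

Choose the minimizing $\theta$ and use $2B\le\eta^2$. ∎

The deviation in Lemma 2 has the right order. Let $\mu$ be uniform on $J$ disjoint $\eta$-sets, fix $k$, and take $n=kJ$. Then $nM^{(k)}-N^{(k)}=B\sum_jg(Z_j)$, where $Z_j$ counts the $j$th set and $g(z)=k\mathbf 1\{z<k\}-z\mathbf 1\{z\le k\}$. This function is bounded and has mean zero under $\xi\sim\mathrm{Poisson}(k)$.

For such $g$, the multinomial central limit theorem [17] says that, as $J\to\infty$, $J^{-1/2}\sum_jg(Z_j)$ tends to a centered normal with variance $\min_\beta\mathbb E(g(\xi)-\beta(\xi-k))^2$. This is at least $k^2\Pr(\xi=k)\ge k^{3/2}/\mathrm e$. Thus $\sqrt n\,(M^{(k)}-N^{(k)}/n)$ has a centered normal limit with variance at least $B^2\sqrt k/\mathrm e$.

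## Appendix C: Collisions Among High-Degree Features

A color class $F$ causes $(|T\cap F|-1)_+$ collisions in $T$. The next lemma controls how much a class can overfit this loss, with no dependence on the size of the examples. For $\alpha\in(0,1]$, put $A_\alpha=\frac4\alpha\log\frac{12}\alpha$.

**Lemma 3.** *Fix sets $S_i^+,S_i^-$ for $i\in[n]$. Let $\sigma$ be uniform on $\{\pm1\}^n$, and let $F$ be a random subset of a finite set $\mathcal V$, depending arbitrarily on $\sigma$. With $\ell_i^\pm=(|S_i^\pm\cap F|-1)_+$,*

$$
\mathbb E\sum_i\sigma_i(\ell_i^+-\ell_i^-)\le\alpha\,\mathbb E\sum_i(\ell_i^++\ell_i^-)+A_\alpha\sum_{v\in\mathcal V}H(\mathbf 1\{v\in F\}).
$$

*Proof.* We write the loss as a mixture of binary losses, bound each one, and integrate.

**The mixture.** Let $g(s,\rho)=\Pr(\mathrm{Bin}(s,\rho)\ge2)$. It vanishes for $s\le1$, and $g(s+1,\rho)-g(s,\rho)=s\rho^2(1-\rho)^{s-1}$ for $s\ge1$. Also $g(s,\rho)\le\binom s2\rho^2\le(s-1)_+^2\rho^2$ and $g\le1$. These facts give

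$$
\int_0^1g(s,\rho)\frac{d\rho}{\rho^2}=(s-1)_+,\qquad\int_0^1g(s,\rho)^{3/4}\frac{d\rho}{\rho^2}\le3(s-1)_+,\tag{6}
$$

where the second bound uses $\int_0^\infty\min\{1,x^{3/2}\}x^{-2}dx=3$.

**One density.** Fix $\rho\in(0,1)$ and $r=\lceil(9/\alpha)^4\rceil$. Let $U_0,\dots,U_r$ contain each element of $\mathcal V$ with probability $\rho$, with all choices independent of one another and of $(\sigma,F)$. Define

$$
X_j=(U_j,F\cap U_j),\qquad z_{j,i}^\pm=\mathbf 1\{|S_i^\pm\cap F\cap U_j|\ge2\},\qquad a_j=z_j^+-z_j^-\in\mathbb R^n.
$$

Then $a_j$ is a function of $X_j$. Given $(\sigma,F)$, the $X_j$ are iid and $z_{j,i}^\pm$ has mean $g_i^\pm=g(|S_i^\pm\cap F|,\rho)$. Set

$$
\bar a=g^+-g^-,\qquad\hat a=\frac1r\sum_{j=1}^ra_j,\qquad y=\mathbb E[\sigma\mid X_1,\dots,X_r]\in[-1,1]^n.
$$

The vector $\hat a$ is a function of $X_1,\dots,X_r$, and $\mathbb E[a_0\mid\sigma,F,X_1,\dots,X_r]=\bar a$. Therefore

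$$
\mathbb E\langle\bar a,\sigma\rangle=\mathbb E\langle\hat a,\sigma\rangle=\mathbb E\langle\hat a,y\rangle=\mathbb E\langle a_0,y\rangle+\mathbb E\langle\hat a-\bar a,y\rangle.
$$

For each fixed $a$, Jensen's inequality gives $\mathbb E\mathrm e^{\alpha\langle a,y\rangle}\le\mathbb E\mathrm e^{\alpha\langle a,\sigma\rangle}\le\mathrm e^{\alpha^2\|a\|_2^2/2}$. Apply (4) with $\phi=\alpha\langle a_0,y\rangle-\alpha^2\|a_0\|_2^2/2$ to obtain

$$
\mathbb E\langle a_0,y\rangle\le\frac\alpha2\mathbb E\|a_0\|_2^2+\frac{I_\rho}\alpha,\qquad I_\rho=I(X_0;X_1,\dots,X_r).
$$

Here $\|a_0\|_2^2\le\sum_{i,\pm}z_{0,i}^\pm$.

The remaining term is at most $\mathbb E\|\hat a-\bar a\|_1$. An average of $r$ independent Bernoulli($g$) variables has mean absolute deviation at most $\min\{2g,\sqrt{g/r}\}\le\sqrt2\,r^{-1/4}g^{3/4}$. Consequently

$$
\mathbb E\langle\bar a,\sigma\rangle\le\mathbb E\sum_{i,\pm}\Big(\frac\alpha2g_i^\pm+\sqrt2\,r^{-1/4}(g_i^\pm)^{3/4}\Big)+\frac{I_\rho}\alpha.\tag{7}
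$$

**All densities.** Write $\rho=1-\mathrm e^{-\tau}$ and $h(\tau)=H(F\cap U_0\mid U_0)$. Explicitly,

$$
h(\tau)=\sum_{U\subset\mathcal V}\rho^{|U|}(1-\rho)^{|\mathcal V|-|U|}H(F\cap U).
$$

So $h$ is bounded and smooth, $h(0)=0$, and $h'(0)=\sum_vH(\mathbf 1\{v\in F\})$.

A union of $j$ of our random sets has density $1-\mathrm e^{-j\tau}$. Given these sets, their intersections with $F$ carry the same information as the intersection of their union with $F$. Any $j$ of the variables $X_0,\dots,X_r$ therefore have joint entropy $jH(U_0)+h(j\tau)$, and

$$
I_\rho=h(\tau)+h(r\tau)-h((r+1)\tau).
$$

For $t>0$ we have $\int_t^\infty h(j\tau)\tau^{-2}d\tau=j\int_{jt}^\infty h(x)x^{-2}dx$. The tails cancel, leaving

$$
\int_t^\infty I_\rho\frac{d\tau}{\tau^2}=\int_t^{(r+1)t}\frac{h(x)}{x^2}dx+r\int_{rt}^{(r+1)t}\frac{h(x)}{x^2}dx.
$$

As $t\downarrow0$, this tends to $h'(0)\big(\log(r+1)+r\log(1+1/r)\big)$. Now $I_\rho\ge0$ and $d\rho/\rho^2=d\tau/(4\sinh^2(\tau/2))\le d\tau/\tau^2$. Hence

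$$
\int_0^1I_\rho\frac{d\rho}{\rho^2}\le h'(0)\log(\mathrm e(r+1))\le4h'(0)\log\frac{12}\alpha.
$$

Integrate (7) against $d\rho/\rho^2$. The lemma follows from (6), the last display, and $3\sqrt2\,r^{-1/4}\le\alpha/2$. ∎

To pass from means to tails, we use the following variant of Maurey's inequality [13].

**Lemma 4.** *For a finite family of $a_\omega\in\mathbb R^n$ and $p_\omega\in\mathbb R$, and uniform signs $\sigma$,*

$$
\log\mathbb E\exp\max_\omega\big(\langle a_\omega,\sigma\rangle-\|a_\omega\|_2^2-p_\omega\big)\le\mathbb E\max_\omega\big(\langle a_\omega,\sigma\rangle-p_\omega\big).
$$

*Proof.* For $n=1$, let $u_\pm=\max_\omega(\pm a_\omega-a_\omega^2-p_\omega)$. By symmetry assume $u_+\ge u_-$, and let $a$ be the coefficient attaining $u_+$. Then $0\le u_+-u_-\le2a$. The left side is

$$
\frac{u_++u_-}2+\log\cosh\frac{u_+-u_-}2\le\frac{(u_++a^2)+u_-}2,
$$

which is at most the right side.

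For $n>1$, let primes denote the first $n-1$ coordinates. Apply the case $n=1$ to $\sigma_n$ given $\sigma'$. By convexity of the squared norm, the resulting exponent is at most

$$
\max_{\omega,\zeta}\big(\langle a'_{\omega\zeta},\sigma'\rangle-\|a'_{\omega\zeta}\|_2^2-p_{\omega\zeta}\big),
$$

where $a'_{\omega\zeta}=(a'_\omega+a'_\zeta)/2$ and $p_{\omega\zeta}=(p_\omega+p_\zeta-a_{\omega,n}+a_{\zeta,n})/2$. Apply induction to this family, and note that $\max_{\omega,\zeta}(\langle a'_{\omega\zeta},\sigma'\rangle-p_{\omega\zeta})=\mathbb E_{\sigma_n}\max_\omega(\langle a_\omega,\sigma\rangle-p_\omega)$. ∎

We now introduce a ghost sample. Draw $2n$ independent examples $S=(S_i^\pm)$ from $\mu$ and independent uniform signs $\sigma$. Then $T_i=S_i^{-\sigma_i}$ and $T_i'=S_i^{\sigma_i}$ form two independent samples. Let $\mathcal V$ be the union of those $S_i^\pm$ with at least two elements. It does not depend on $\sigma$, it contains $V_0$, and $\mathbb E[|\mathcal V|\mid T_1,\dots,T_n]\le\nu$.

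For a partial coloring $\omega=(W,c)$ with $W\subset\mathcal V$ and $c:W\to[m]$, put

$$
\Lambda_\omega=\sum_i\mathrm{CC}(c,T_i\cap W),\qquad\Lambda'_\omega=\sum_i\mathrm{CC}(c,T_i'\cap W).
$$

Collisions add over color classes, and the entropy of a Bernoulli($q$) variable is at most $q\log(\mathrm e/q)$. For any random $\omega$, summing Lemma 3 over its $m$ classes therefore gives

$$
\mathbb E\big[(1-\alpha)\Lambda'_\omega-(1+\alpha)\Lambda_\omega\mid S\big]\le A_\alpha\sum_{v\in\mathcal V}\sum_{j\in[m]}q_{vj}\log\frac{\mathrm e}{q_{vj}},\tag{8}
$$

where $q_{vj}=\Pr(v\in W,\ c(v)=j\mid S)$. These probabilities sum to $\mathbb E[|W|\mid S]$.

**Lemma 5.** *Fix $\epsilon\in(0,1]$. With probability at least $1-\delta$, every nonempty $W\subset V_0$ and every $c:W\to[m]$ satisfy*

$$
R_W(c)\le(1+\epsilon)\hat R_W(c)+\frac{C_\epsilon}n\left(|W|\log\frac{\mathrm em\nu}{|W|}+\eta\log\frac{2|W|}\delta\right).
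$$

*Proof.* Take $\alpha=\epsilon/6$. Condition on $S$, fix $1\le w\le|\mathcal V|$, and let $\omega$ range over partial colorings with $|W|=w$. Apply (8) to the $\omega$ that maximizes the expression inside the expectation. By concavity,

$$
\mathbb E_\sigma\max_\omega\big((1-\alpha)\Lambda'_\omega-(1+\alpha)\Lambda_\omega\big)\le A_\alpha w\log\frac{\mathrm em|\mathcal V|}w.
$$

For fixed $\omega$, we have $\Lambda'_\omega-\Lambda_\omega=\langle b_\omega,\sigma\rangle$, where $b_{\omega,i}=\mathrm{CC}(c,S_i^+\cap W)-\mathrm{CC}(c,S_i^-\cap W)$. The sum $\Lambda'_\omega+\Lambda_\omega$ does not depend on $\sigma$, and $\|b_\omega\|_2^2\le\eta(\Lambda'_\omega+\Lambda_\omega)$.

Use Lemma 4 with $a_\omega=\alpha b_\omega/\eta$ and $p_\omega=\alpha^2(\Lambda'_\omega+\Lambda_\omega)/\eta$. Since $\|a_\omega\|_2^2\le p_\omega$,

$$
\mathbb E_\sigma\exp\left[\frac\alpha\eta\left(\max_\omega\big((1-2\alpha)\Lambda'_\omega-(1+2\alpha)\Lambda_\omega\big)-A_\alpha w\log\frac{\mathrm em|\mathcal V|}w\right)\right]\le1.
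$$

Restrict the maximum to $W\subset V_0$, reading an empty maximum as $-\infty$, and average over $S$. Given the training sample, Jensen's inequality moves the ghost expectation inside the exponential, the maximum, and the logarithm. We get $\mathbb E\,\mathrm e^{\alpha\Xi_w/\eta}\le1$, where

$$
\Xi_w=n\max_{W\subset V_0,\,|W|=w,\,c}\big((1-2\alpha)R_W(c)-(1+2\alpha)\hat R_W(c)\big)-A_\alpha w\log\frac{\mathrm em\nu}w
$$

for $w\le|V_0|$, and $\Xi_w=-\infty$ otherwise.

By Markov's inequality and a union bound, with probability $1-\delta$ every $w\ge1$ satisfies

$$
\Xi_w\le\frac\eta\alpha\log\frac{w(w+1)}\delta\le\frac{2\eta}\alpha\log\frac{2w}\delta.
$$

Divide by $n(1-2\alpha)\ge2n/3$. To finish, use $(1+2\alpha)/(1-2\alpha)\le1+\epsilon$ and $3/\alpha\le\frac32A_\alpha=C_\epsilon$. ∎

## Appendix D: Optimal Rates

A graph with few edges has few high-degree vertices. This lets us eliminate $W$ from the error term. Expectations in this appendix cover both the sample and the coloring.

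**Theorem 2.** *Let $k=1$, $m\ge2$, $d=\lfloor m/2\rfloor$, and $\epsilon\in(0,1]$. For every $\mu$, peeling with a coloring of $W$ that minimizes $\hat R_W$ satisfies*

$$
\mathbb ER(c)\le(1+\epsilon)\min_{c^*:[D]\to[m]}R(c^*)+14C_\epsilon\frac{\mathbb E|E|\log m}{nm}.
$$

*If the latent graph is $m$-colorable, the minimum is zero. The bound then holds for the uniform sampler, and for peeling with any proper coloring of $W$.*

*Proof.* Apply (8), with $\alpha=\epsilon/6$, to the restriction of the sampler's output to $W$. Since $q\log(\mathrm e/q)\le2q\log m+m^{-2}$, averaging over $S$ gives

$$
\mathbb ER_W(c)\le(1+\epsilon)\mathbb E\hat R_W(c)+\frac{C_\epsilon}n\left(2\,\mathbb E|W|\log m+\frac{\mathbb E|\mathcal V|}m\right).
$$

Every vertex of $W$ has degree greater than $m/2$, so $|W|\le4|E|/m$. Also $\mathbb E|\mathcal V|\le2\mathbb E|V_0|\le4\mathbb E|E|$. Finally,

$$
n\,\mathbb EM^{(1)}=\sum_enp_e(1-p_e)^n\le\sum_e\Pr(\#(e)=1)\le\mathbb E|E|.
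$$

Substituting into (5), with $m-d\ge m/2$, yields

$$
\mathbb ER(c)\le(1+\epsilon)\mathbb E\hat R_W(c)+\frac{\mathbb E|E|}{nm}\big(2+C_\epsilon(8\log m+4)\big).
$$

The last factor is at most $14C_\epsilon\log m$, because $m\ge2$ and $C_\epsilon>150$.

For a minimizer and any fixed $c^*$, we have $\hat R_W(c)\le\hat R_W(c^*)\le\hat R_{[D]}(c^*)$, whose mean is $R(c^*)$. If the latent graph is $m$-colorable, so is $G^{(1)}$, and proper colorings have $\hat R_W(c)=0$. ∎

For the converse, let $\mathcal P$ consist of all distributions, in any finite dimension, whose examples have size at most $\eta$, whose latent graph is $m$-colorable, and for which $\mathbb E|E|\le s$. An algorithm is any randomized map from $n$ examples to an $m$-coloring, proper or not.

**Theorem 3.** *For all $2\le\eta\le m$, $s\ge2m^2$, and $n\ge1$,*

$$
\inf_{\text{algorithms}}\ \sup_{\mu\in\mathcal P}\mathbb ER(c)=\Theta\!\left(\frac1m\min\Big\{\eta^2,\frac{s\log m}n\Big\}\right),
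$$

*with absolute implied constants.*

*Proof.* Independent uniform colors give $\mathbb ER(c)\le B/m$. Together with Theorem 2, this proves the upper bound.

For the lower bound, take $J=\lfloor s/(2m^2)\rfloor\ge s/(4m^2)$ disjoint blocks of $2m$ features. Let $\mathcal M$ consist of an independent uniform perfect matching on each block. Set

$$
\pi=\min\left\{1,\frac{Jm^2\log(m+1)}{120\,nB}\right\}.
$$

Under $\mu_{\mathcal M}$, an example is empty with probability $1-\pi$. Otherwise, choose a uniform block, and then a uniform $\eta$-subset of it containing no matched pair. The latent graph has $2m(m-1)J\le s$ edges, and the matchings give a proper $m$-coloring. So $\mu_{\mathcal M}\in\mathcal P$.

We first bound the information in the sample. Define $\mu_0$ in the same way, but with unrestricted $\eta$-subsets. Then $\mathrm{KL}(\mu_{\mathcal M}\|\mu_0)=\pi\kappa$, where

$$
\kappa=\sum_{i=0}^{\eta-1}\log\frac{2m-i}{2m-2i}\le\frac{6B}m.
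$$

Indeed, if $\eta-1\le m/2$, the $i$th term is at most $i/m$. Otherwise $B\ge m^2/8$, while $\kappa\le\log\big(\binom{2m}m2^{-m}\big)\le m\log2$. By data processing, any algorithm's output satisfies

$$
I(\mathcal M;c)\le I(\mathcal M;T_1,\dots,T_n)\le n\pi\kappa\le\frac{Jm\log(m+1)}{20}.
$$

Next we show that this is too little to find most matched pairs. Pairing features within the color classes of $c$ leaves at most $m$ unpaired features in each block. We may thus select, as a function of $c$, exactly $t=\lceil m/2\rceil$ disjoint monochromatic pairs per block. Let $X$ count the selected pairs that belong to $\mathcal M$.

Any $j\le t$ fixed disjoint pairs in a block all belong to its matching with probability $\prod_{i=0}^{j-1}(2m-1-2i)^{-1}\le m^{-j}$. If $c$ were independent of $\mathcal M$, expanding $(1+m)^X$ over subsets of the selected pairs would therefore give $\mathbb E(1+m)^X\le2^{Jt}$. For the actual joint law, (4) yields

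$$
\mathbb EX\le\frac{I(\mathcal M;c)+Jt\log2}{\log(m+1)}\le\left(\frac1{10}+\frac{\log2}{\log3}\right)Jt\le\frac34Jt.
$$

By symmetry, each selected pair outside $\mathcal M$ lies in a fresh example with probability $\pi B/(2m(m-1)J)$. The selected pairs are disjoint, so each one present contributes a separate collision. Hence

$$
\mathbb ER(c)\ge\frac{Jt}4\cdot\frac{\pi B}{2m^2J}\ge\frac{\pi B}{16m}\ge\frac1{16m}\min\left\{\frac{\eta^2}4,\frac{s\log m}{480\,n}\right\}.
$$

This bound is an average over $\mathcal M$, so it holds for some $\mu_{\mathcal M}$. ∎

Since (3) is an equality for $f(T)=L|T|$, Theorem 3 also determines the minimax approximation error for $L$-Hamming-Lipschitz functions: it is $L$ times the rate above.
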